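# When Switching Exposes Undetectable Topology Failures in Networks of Identical Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a network of identical linear subsystems with constant link weights, a link failure is invisible once its distance to the sensors reaches the transfer index of the subsystems. This paper asks whether it stays invisible when the weights change, or further links fail, afterwards. We compare exact outputs from a common initial state under a known weight schedule. We prove that $q$ switches can expose a failure at finite distance $d$ if and only if $d<r_q$, where $r_q$ depends only on the subsystem. Switching one common gain, or removing at most $q$ suitable links in turn, does as well as any schedule with $q$ switches. If the coupling matrix has rank at most $m$, an algebraic test on the subsystem selects one of three cases: no schedule exposes any failure with $d\ge m$; or $d/\gamma+O(m)$ switches are necessary and sufficient; or $\lfloor m/2\rfloor$ switches suffice at every finite distance. The bound $\lfloor m/2\rfloor$ is sharp, and the possible slopes $\gamma$ are exactly the fractions $a/b$ with $1\le b\le a$ and $a+b\le m$. We also determine all sequences $(r_q)$ that occur.

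**Index Terms**—Failure detectability and isolability, switching topology, cascading failure, transfer index, networked system.

## I. Introduction

In power grids, communication networks and multi-agent systems, the loss of a link is often only the first of several events. Operators retune gains, protective devices open lines, and one failure triggers another. A failure that has left no trace in the measurements may thus still be present when the network changes again. It is natural to ask whether the later change can bring it to light.

The detection of topology failures has mostly been studied for networks that are otherwise time invariant. Rahimian and Preciado [2] located failed links from jumps in the derivatives of the outputs. Battistelli and Tesi [3] described the states from which a topology change cannot be discerned. Fattore and Valcher [4] recently treated discernibility modulo synchronization, and they survey the intervening work. The closest result is due to Zhang, Xia, Zhang and Shang [1]. They attached a *transfer index* $r_{\max}$ to the subsystem dynamics and proved that a failure is generically detectable exactly when its distance to the sensors is at most $r_{\max}-1$. Beyond this distance, no choice of constant weights or initial state helps.

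Perturbing a system to reveal faults is an established idea [5]. Teixeira et al. [6] modified system matrices to reveal zero-dynamics attacks, and Mao et al. [7], [8] switched the topology of second-order multi-agent systems for the same purpose. However, a zero-dynamics attack is tuned to particular system matrices, and the change destroys the tuning. The failures considered here are invisible for *every* constant weight matrix, including those of all subgraphs. Any information about them must come from the transitions. To our knowledge, it has not been asked whether transitions carry such information, or how many are needed. Our contributions are as follows.

1) We extend $r_{\max}$ to a sequence $r_{\max}=r_0\le r_1\le\cdots$, and give necessary and sufficient distance conditions for detectability and isolability with $q$ switches. The least number of switches equals the least length of an exposing cascade of link removals. It is also the order at which small weight variations can first reveal the failure.

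2) We prove that $r_q$ is bounded, grows linearly, or becomes infinite, and we give an algebraic criterion for each case. In terms of the rank of the coupling, we find the exact set of slopes and the exact worst-case number of switches needed to reach $r_q=\infty$.

3) We characterize the sequences $(r_q)$ by three elementary conditions.

4) We determine the worst-case number of sensors needed to isolate single-link failures in strongly connected networks. For a third-order subsystem, one switch lowers this number from $N$ to $1$.

As in [1], outputs are exact, and the systems being compared share their initial state and their surviving weights.

Section II formulates the problem. Sections III and IV give algebraic and graph-theoretic conditions. Section V studies the growth of $r_q$. Section VI treats sensor placement, Section VII gives examples, and Section VIII concludes.

*Notations:* The symbols $\otimes$, $*$ and $\triangle$ denote the Kronecker product, convolution on $[0,\infty)$ and symmetric difference. The indicator of a condition is $\mathbf 1[\cdot]$. The field of real rational functions of $\lambda$ is $\mathbb K$. "Almost every" refers to Lebesgue measure.

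## II. Problem Formulation and Preliminaries

### A. Preliminaries

A link $(j,i)$ of a digraph starts at $j$ and ends at $i$. A walk is a sequence of links, each starting where the previous one ends. A path is a walk without repeated nodes. The distance from one node set to another is the least length of a walk between them, and is $\infty$ if there is none.

We use three standard facts.

- A real analytic function on a connected open set is identically zero or nonzero almost everywhere.
- (Fekete's lemma.) If $0\le\beta_{i+j}\le\beta_i+\beta_j$ for all $i,j\ge1$, then $\beta_j/j$ converges to $\inf_j\beta_j/j$.
- (Skolem–Mahler–Lech theorem [9].) If a real power series $\sum_q c_qu^q$ is a rational function, then $\{q:c_q=0\}$ is eventually periodic.

### B. Detectability and Isolability under Time-Varying Weights

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph on $N$ nodes, with self-loops allowed, and let $\mathcal S\subseteq\mathcal V$ be the set of sensor nodes. We take the model of [1] and let its weights depend on time:

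$$\dot x_i=Ax_i+\sum_{j=1}^N w_{ij}(t)Hx_j\quad(i\in\mathcal V),\qquad y_i=Cx_i\quad(i\in\mathcal S).\tag{1}$$

Here $A,H\in\mathbb R^{n\times n}$ and $C\neq0$ are given. The rank of the coupling matrix $H$ is the number of scalar signals that a link carries.

A *schedule* is a bounded measurable function $W(t)=[w_{ij}(t)]$, $t\ge0$, with $w_{ij}\equiv0$ for $(j,i)\notin\mathcal E$. We write $w_\ell$ for the weight of link $\ell$. A *failure* $\mathcal F\subseteq\mathcal E$ sets the weights of its links to zero for all $t\geq 0$.

**Definition 1.** A schedule *distinguishes* two failures if some common initial state gives different output functions after the two failures. It *exposes* $\mathcal F$ if it distinguishes $\mathcal F$ from $\emptyset$. It *isolates* a family $\mathbb E$ of nonempty failures if it distinguishes every two members of $\mathbb E\cup\{\emptyset\}$.

**Definition 2.** A *$q$-switch schedule* is constant on each of the intervals determined by instants $0<t_1<\dots<t_q$. Consecutive values may coincide. It is a *gain schedule* if $W(t)=\sigma(t)W_0$ for a piecewise constant scalar $\sigma$ with these instants. It is a *cascade* if at each instant one link is permanently removed and nothing else changes.

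Each of these classes has finitely many real parameters, namely the weights, gains and instants. This gives a meaning to "almost every" schedule of the class.

For $\mathcal F\ne\mathcal F'$, let $d(\mathcal F,\mathcal F')$ be the distance from the ending nodes of $\mathcal F\triangle\mathcal F'$ to $\mathcal S$ in $(\mathcal V,\mathcal E\setminus(\mathcal F\cap\mathcal F'))$. A path attaining this distance contains no link of $\mathcal F\triangle\mathcal F'$, since its part after that link would be shorter. Hence $d(\mathcal F,\mathcal F')$ is the index $d_{ij}$ of [1], and $d(\mathcal F,\emptyset)$ is the index $d_{\min}$.

## III. Algebraic Conditions for Vanishing Output Differences

Let $H_s(\lambda)=(\lambda I-A)^{-1}H$. The transfer index of [1] is the supremum of the integers $k$ with $CH_s^k\not\equiv0$. We allow the frequency variable to change along the product.

**Definition 3.** The *switched transfer index* of order $q$ is

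$$r_q=\sup\{k_0+\dots+k_q:\ CH_s^{k_0}(\lambda_0)\cdots H_s^{k_q}(\lambda_q)\not\equiv0\},\tag{2}$$

where the $k_j$ are nonnegative integers and the $\lambda_j$ are independent variables. We put $r_\infty=\sup_q r_q$ and $\kappa(d)=\min\{q:d<r_q\}$, with $\kappa(d)=\infty$ if there is no such $q$. In particular, $\kappa(\infty)=\infty$.

The sequence $r_q$ is nondecreasing. Deleting the last factor of a nonzero product leaves a nonzero product, so every integer $0\le k\le r_q$ is attained in (2). In a product of at most $q+1$ factors, each factor can have its own variable. Therefore

$$r_q\ge\min\{q+1,r_\infty\}.\tag{3}$$

Let $g(t)=e^{At}H$, and let $g_k$ be its $k$-fold convolution, whose Laplace transform is $H_s^k$. For a scalar function $\varphi$ and a vector function $f$, define

$$J_k[\varphi,f](t)=\int_{t>\tau_1>\dots>\tau_k>0}\varphi(\tau_1,\dots,\tau_{k-1})\,Cg(t-\tau_1)\cdots g(\tau_{k-1}-\tau_k)f(\tau_k)\,d\tau .$$

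**Lemma 1.** Let $(x,y)$ and $(x',y')$ be the trajectories after $\mathcal F$ and $\mathcal F'$ from a common initial state. For $i\in\mathcal S$, the difference $y_i-y_i'$ is the absolutely convergent sum of the terms

$$\pm J_k\big[w_{\ell_1}(\tau_1)\cdots w_{\ell_{k-1}}(\tau_{k-1}),\ w_{\ell_k}x'_{i_0}\big].\tag{4}$$

The sum runs over the walks $(\ell_k,\dots,\ell_1)$ ending at $i$ with $\ell_k\in\mathcal F\triangle\mathcal F'$ and $\ell_{k-1},\dots,\ell_1\notin\mathcal F$. Here $i_0$ is the starting node of $\ell_k$, and the sign is positive if $\ell_k\in\mathcal F'$. Every such walk has $k\ge d(\mathcal F,\mathcal F')+1$.

*Proof:* Let $U,U'$ be the weight matrices after the two failures, and let $\delta=x-x'$. Variation of constants gives

$$\delta(t)=\int_0^t[U(\tau)\otimes g(t-\tau)]\delta(\tau)\,d\tau+\int_0^t[(U-U')(\tau)\otimes g(t-\tau)]x'(\tau)\,d\tau .$$

Iterate this equation and expand the products of weight matrices into walks. On a bounded time interval, the terms of length $k$ have total norm at most $c^k/k!$ for some constant $c$. The last assertion follows from the definition of $d$. □

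**Lemma 2.** Suppose that $\varphi$ depends only on $\tau_{p_1},\dots,\tau_{p_j}$, where $0=p_0<p_1<\dots<p_j<p_{j+1}=k$. Put $k_i=p_{i+1}-p_i$. Then

$$J_k[\varphi,f](t)=\int_{t>u_1>\dots>u_{j+1}>0}\varphi(u_1,\dots,u_j)\,Cg_{k_0}(t-u_1)\cdots g_{k_j}(u_j-u_{j+1})f(u_{j+1})\,du .$$

This vanishes if $CH_s^{k_0}(\lambda_0)\cdots H_s^{k_j}(\lambda_j)\equiv0$, and in particular if $k>r_j$.

*Proof:* Put $u_i=\tau_{p_i}$ and integrate out the other variables. The Laplace transform of $Cg_{k_0}(T_0)\cdots g_{k_j}(T_j)$ in $(T_0,\dots,T_j)$ is the stated product, so one is zero exactly when the other is. □

## IV. Graph-Theoretic Conditions for Detectability and Isolability

**Theorem 1.** Let $\mathcal F\ne\mathcal F'$ be failures of system (1), let $d=d(\mathcal F,\mathcal F')$, and let $q\ge0$. The following statements are equivalent.

(i) $d<r_q$ (in particular, $d$ is finite).

(ii) Some $q$-switch schedule distinguishes $\mathcal F$ and $\mathcal F'$.

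(iii) Almost every $q$-switch schedule distinguishes them.

(iv) Almost every $q$-switch gain schedule distinguishes them.

(v) There is a list of at most $q$ links outside $\mathcal F\cup\mathcal F'$ such that the cascade removing them in this order distinguishes the two failures, for almost all initial weights and instants.

*Proof:* Each of (iii), (iv) and (v) implies (ii).

*Necessity of (i).* If $d=\infty$, the sum in Lemma 1 is empty. Otherwise suppose that $d\ge r_q$, so that every term has $k>r_q$. Each weight is a linear combination of $1$ and the steps $\mathbf 1[\tau\ge t_j]$, $1\le j\le q$. On the domain of integration,

$$\mathbf 1[\tau_i\ge t_j]\,\mathbf 1[\tau_{i'}\ge t_j]=\mathbf 1[\tau_{\max(i,i')}\ge t_j].$$

Thus the product of weights in (4) is a linear combination of functions that each depend on at most $q$ variables. By Lemma 2 all terms vanish, and (ii) fails.

*Sufficiency of (i).* In each of the classes (iii)–(v), the output difference at a time $t$ after the last instant is built from products of matrix exponentials. It is analytic in the parameters, $t$ and the initial state. It therefore suffices to find one point in each class where it is nonzero.

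Let $\kappa=\kappa(d)\le q$. Choose $k_0,\dots,k_\kappa$ with sum $d+1$ for which the product in (2) is nonzero. All $k_j$ are positive, by the minimality of $\kappa$. For $t=s_0>s_1>\dots>s_\kappa>0$, put

$$K(t,s)=Cg_{k_0}(s_0-s_1)\cdots g_{k_{\kappa-1}}(s_{\kappa-1}-s_\kappa)\,(g_{k_\kappa}*e^{A\cdot})(s_\kappa).$$

Its Laplace transform in the $\kappa+1$ increments is the chosen product times $(\lambda_\kappa I-A)^{-1}$. Hence $K\xi\not\equiv0$ for some $\xi\in\mathbb R^n$.

Take a walk $(\ell_{d+1},\dots,\ell_1)$ to a sensor such that $\ell_{d+1}\in\mathcal F\triangle\mathcal F'$ and $(\ell_d,\dots,\ell_1)$ is a path avoiding $\mathcal F\cup\mathcal F'$. By symmetry, assume that $\ell_{d+1}\in\mathcal F'$. Give this link the weight $\alpha c(t)$, where $\alpha$ is a real parameter, and give all links off the walk the weight zero. Let the starting node $i_0$ of $\ell_{d+1}$ have initial state $\xi$, and let all other nodes start at zero.

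After $\mathcal F'$ only a path remains, so $x'_{i_0}(t)=e^{At}\xi$, even if $i_0$ lies on that path. By Lemma 1, the coefficient of $\alpha^1$ in the output difference at the chosen sensor is

$$J=J_{d+1}\big[w_{\ell_1}(\tau_1)\cdots w_{\ell_d}(\tau_d),\ c(\cdot)e^{A\cdot}\xi\big].$$

We show that $J\not\equiv0$ for two choices of the weights. The switching instants will be $s_\kappa<\dots<s_1$.

Case 1), cascades. Let $c=1$ and $p_j=k_0+\dots+k_{j-1}$. Give $\ell_{p_j}$ the weight $1-\varepsilon\mathbf 1[\tau\ge s_j]$ for $1\le j\le\kappa$, and give the other path links the weight $1$. Lemma 2 yields

$$J=\int_{t>u_1>\dots>u_\kappa>0}\prod_{j=1}^\kappa\big(1-\varepsilon\mathbf 1[u_j\ge s_j]\big)K(t,u)\xi\,du .$$

Since $s$ is an interior point of this domain,

$$\partial_{s_1}\cdots\partial_{s_\kappa}J=\varepsilon^\kappa K(t,s)\xi.\tag{5}$$

For $\kappa=0$ this reads $J=K\xi$. With $\varepsilon=1$ the schedule is a cascade, which proves (v).

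Case 2), gain schedules. Let $c$ and all path weights equal $\sigma$, where $\sigma=z_j$ on $(s_{j+1},s_j)$ and $s_{\kappa+1}=0$. Put $E_j=e^{(A+z_jH)(s_j-s_{j+1})}$. Iterating variation of constants for $\dot\zeta=(A+\sigma H)\zeta$ shows that $J$ is the homogeneous part of degree $d+1$ in $z$ of $CE_0\cdots E_\kappa\xi$. Now

$$\partial_{s_1}\cdots\partial_{s_\kappa}(CE_0\cdots E_\kappa\xi)=\prod_{j=1}^\kappa(z_j-z_{j-1})\cdot CE_0HE_1H\cdots HE_\kappa\xi .$$

We have $e^{(A+zH)T}=e^{AT}+\sum_{k\ge1}z^k(g_k*e^{A\cdot})(T)$ and $e^{(A+zH)T}H=\sum_{k\ge1}z^{k-1}g_k(T)$. Hence the monomial $z_0^{k_0-1}\cdots z_{\kappa-1}^{k_{\kappa-1}-1}z_\kappa^{k_\kappa}$, of degree $d+1-\kappa$, has coefficient $K(t,s)\xi$ in $CE_0H\cdots HE_\kappa\xi$. The prefactor is a nonzero homogeneous polynomial of degree $\kappa$, so $J\not\equiv0$. Adding $q-\kappa$ instants before $t$ at which nothing changes proves (iv) and (iii). □

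For $q=0$, Theorem 1 is the criterion of [1]. For $q\geq1$, it shows that independent control of all weights gains nothing over one scalar gain, which may stay arbitrarily close to $1$. It also shows that a cascade which cuts the very path from the failure to the sensor can be an optimal experiment. Since a finite union of null sets is null, we obtain the following.

**Corollary 1.** Some $q$-switch schedule isolates $\mathbb E$ if and only if $d(\mathcal F,\mathcal F')<r_q$ for all distinct $\mathcal F,\mathcal F'\in\mathbb E\cup\{\emptyset\}$. In that case almost every $q$-switch gain schedule does.

The number $\kappa(d)$ also governs schedules that vary arbitrarily in time.

**Proposition 1.** Let $\kappa=\kappa(d(\mathcal F,\mathcal F'))$. If $\kappa=\infty$, no schedule distinguishes $\mathcal F$ and $\mathcal F'$. If $\kappa<\infty$, the following hold.

(a) If $\mathcal G$ has no directed cycles or self-loops, then $\kappa$ is the least number of links with nonconstant weight in a distinguishing schedule.

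(b) For any $\mathcal G$, let $W(t)=W_0+\varepsilon D(t)$, where $W_0$ is a constant schedule and $D$ is any schedule. As $\varepsilon\to0$, the output difference is $O(|\varepsilon|^\kappa)$ on bounded time intervals. For suitable $W_0$, $D$ and initial state, its order is exactly $\kappa$.

*Proof:* Every term (4) has $k>r_j$ for all $j<\kappa$. By Lemma 2, a function $\varphi$ of fewer than $\kappa$ variables contributes nothing. This settles the case $\kappa=\infty$.

In an acyclic graph a walk uses each link at most once. This gives the lower bound in (a), and Theorem 1(v) attains it.

For (b), expand the product $w_{\ell_1}\cdots w_{\ell_{k-1}}$ in powers of $\varepsilon$. The coefficient of $\varepsilon^j$ is a sum of functions of $j$ variables, so it contributes nothing when $j<\kappa$. For $|\varepsilon|\le1$, the remaining terms of length $k$ have total norm at most $|\varepsilon|^\kappa c^k/k!$. Finally, (5) shows that in Case 1) the coefficient of $\alpha\varepsilon^\kappa$ is nonzero for suitable $t$ and $s$. The coefficient of $\varepsilon^\kappa$ is then nonzero for some $\alpha$. □

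**Remark 1.** The condition $r_q\ge k$ can be tested with a number of arithmetic operations polynomial in $q$, $k$ and the size of $(A,H,C)$. Let $\mathcal U_{q,k}$ be the real span of the rows of the products in (2) with total exponent $k$. Then

$$\mathcal U_{q,k}=\sum_{l=0}^k\sum_\mu\mathcal U_{q-1,k-l}H_s^l(\mu),$$

where $\mathcal U_{-1,0}$ is the row space of $C$ and $\mathcal U_{-1,k}=0$ for $k>0$. It suffices to use $kn+1$ real points $\mu$ outside the spectrum of $A$, because $\det(\lambda I-A)^lH_s^l(\lambda)$ is a polynomial of degree at most $kn$.

## V. Growth of the Switched Transfer Index

### A. Three Types of Subsystems

We first discard the states that no sensor can ever see. Let the rows of $O$ be a basis of the smallest row space that contains the rows of $C$ and is invariant under $A$ and $H$. Define $\hat A,\hat H,\hat C$ by $OA=\hat AO$, $OH=\hat HO$ and $C=\hat CO$. Each product in (2) equals the corresponding product for $(\hat A,\hat H,\hat C)$ times $O$. This replacement therefore preserves every $r_q$, and $\operatorname{rank}\hat H\le\operatorname{rank}H$.

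Call a triple *reduced* if $O$ is square. The triple $(\hat A,\hat H,\hat C)$ is always reduced. In this subsection, $(A,H,C)$ is reduced, $m\ge1$ is an integer with $\operatorname{rank}H\le m$, and $\bar q=\lfloor m/2\rfloor$.

Let $\mathcal R$ be the row space of $H$ over $\mathbb K$, so that $\dim\mathcal R\le m$. We define two operations on subspaces $X\subseteq\mathcal R$, a *hop* $\mathtt h$ and a *switch* $\mathtt s$:

- $X\mathtt h=XH_s(\lambda)$;
- $X\mathtt s$ is the smallest subspace that contains $X$ and is spanned by constant vectors.

Both operations stay inside $\mathcal R$ and preserve sums of subspaces. Moreover, $X\subseteq X\mathtt s=X\mathtt{ss}$. By clearing denominators, one sees that $X\mathtt s$ is spanned by the values of generators of $X$ at real points. Finitely many points may be omitted for each generator.

Let $X_0$ be the row space of $CH_s(\lambda)$. A word $\omega$ in the letters $\mathtt h,\mathtt s$ acts from left to right, and is called *live* if $X_0\omega\ne0$. We write $|\omega|$ for its length and $|\omega|_{\mathtt h},|\omega|_{\mathtt s}$ for its letter counts.

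If $\omega=\mathtt h^{k_0-1}\mathtt s\mathtt h^{k_1}\cdots\mathtt s\mathtt h^{k_q}$, induction shows that $X_0\omega$ is spanned by the rows of

$$CH_s^{k_0}(\mu_0)\cdots H_s^{k_{q-1}}(\mu_{q-1})H_s^{k_q}(\lambda),$$

with real $\mu_i$ outside the spectrum of $A$. If $X_0=0$, all $r_q$ vanish. Otherwise,

$$r_q=1+\sup\{|\omega|_{\mathtt h}:\omega\text{ live},\ |\omega|_{\mathtt s}\le q\}.\tag{6}$$

Appending the letter $\mathtt s$ keeps a word live, so we may also require $|\omega|_{\mathtt s}=q$ in (6).

**Lemma 3.** If $X_0\ne0$, then $\mathcal R=\sum_{|\pi|_{\mathtt s}=\bar q}X_0\pi$.

*Proof:* Put $Y_1=\sum_{k\ge0}X_0\mathtt h^k$, $Y_{2j}=Y_{2j-1}\mathtt s$ and $Y_{2j+1}=\sum_{k\ge0}Y_{2j}\mathtt h^k$. This is an increasing chain. Its odd terms are invariant under $\mathtt h$, and its even terms under $\mathtt s$. Once two consecutive terms agree, the chain is therefore stationary. Since $\dim Y_1\ge1$, it is stationary from $Y_m$ on.

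The limit contains the rows of all products $CH_s(\mu_1)\cdots H_s(\mu_k)$ with $k\ge1$. Expanding at infinity, it contains the rows of all $CA^{a_1}H\cdots A^{a_k}H$. These span $\mathcal R$, because the triple is reduced. The sum in the lemma is $Y_{2\bar q+1}$, and $2\bar q+1\ge m$. □

For $\theta>0$, let $\operatorname{val}_\theta(\omega)=|\omega|_{\mathtt h}-\theta|\omega|_{\mathtt s}$. The next lemma adapts the cycle argument of shortest-path theory. A linear dependence takes the place of a repeated vertex.

**Lemma 4.** Let $\omega$ be live with $|\omega|\ge m$. There are a live word $\omega'$ and integers $a,b\ge0$ such that

$$1\le a+b\le m,\qquad|\omega'|\ge|\omega|-m,\qquad\operatorname{val}_\theta(\omega')=\operatorname{val}_\theta(\omega)+|a-\theta b|,$$

and such that $|\omega'|<|\omega|$ if $a=\theta b$. Consequently, if $\operatorname{val}_\theta$ attains a maximum on live words, a shortest maximizer has length at most $m-1$.

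*Proof:* For $0\le j\le m$, write $\omega=\pi_j\eta_j$ with $|\pi_j|=j$. Order these $m+1$ indices by decreasing $\operatorname{val}_\theta(\pi_j)$, breaking ties by increasing $j$, and denote the order by $\prec$. The partial sums of the spaces $X_0\pi_j$, taken in this order, cannot increase strictly $m+1$ times inside $\mathcal R$. Hence some $j$ satisfies

$$X_0\pi_j\subseteq\sum_{i\prec j}X_0\pi_i.$$

Apply $\eta_j$ to both sides. The left side stays nonzero, so $\omega'=\pi_i\eta_j$ is live for some $i\prec j$. Let $a$ and $b$ count the letters $\mathtt h$ and $\mathtt s$ by which $\pi_i$ and $\pi_j$ differ. The value increases by $\operatorname{val}_\theta(\pi_i)-\operatorname{val}_\theta(\pi_j)=|a-\theta b|$. If this is zero, the tie rule gives $i<j$. □

**Theorem 2.** Let $(A,H,C)$ be reduced with $\operatorname{rank}H\le m$, where $m\geq1$, and let $\chi(\lambda,z)=\det(\lambda I-A-zH)$.

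*Type I.* If $\chi$ is independent of $z$, and $A,H$ are simultaneously triangularizable over $\mathbb C$, then $r_q=r_\infty\le m$ for all $q\ge\lfloor(m-1)/2\rfloor$.

*Type II.* If $\chi$ is independent of $z$, and $A,H$ are not simultaneously triangularizable over $\mathbb C$, then there are integers $1\le b\le a$ with $a+b\le m$ such that $\gamma=a/b$ satisfies

$$\gamma\,(q+1-\lfloor m/2\rfloor)+1\ \le\ r_q\ \le\ \gamma q+m\qquad(q\ge0).\tag{7}$$

*Type III.* If $\chi$ depends on $z$, then $r_q=\infty$ for all $q\ge\lfloor m/2\rfloor$.

*Proof:* Since $\chi=\det(\lambda I-A)\det(I-zH_s(\lambda))$, the polynomial $\chi$ is independent of $z$ exactly when $H_s(\lambda)$ is nilpotent.

We first show that $r_\infty<\infty$ exactly in Type I. In that type, a triangularizing basis gives $\chi=\prod_i(\lambda-A_{ii}-zH_{ii})$, so all $H_{ii}$ vanish. Every $H_s(\mu)$ is then strictly triangular, and $r_\infty<n$.

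Conversely, let $r_\infty<k$. Expansion at infinity shows that $C$ annihilates every product of $A$'s and $H$'s with at least $k$ factors $H$. As the triple is reduced, these products vanish. Let $L_i$ be the complex span of the columns of the products with at least $i$ factors $H$. Then $L_0=\mathbb C^n$, $L_k=0$, $AL_i\subseteq L_i$ and $HL_i\subseteq L_{i+1}$. Triangularizing $A$ on each $L_i/L_{i+1}$ makes $A$ triangular and $H$ strictly triangular. This is Type I.

If $X_0=0$, the triple is thus of Type I and the assertion is trivial. Assume from now on that $X_0\neq0$.

*Type I.* Take a live word $\omega_0$ with $r_\infty-1$ hops, and take $\theta>0$ with $\theta|\omega_0|_{\mathtt s}<1$. Only finitely many live words have value above any given number, so there is a shortest maximizer $\omega$. Its value exceeds $r_\infty-2$, so it has $r_\infty-1$ hops. Lemma 4 gives $|\omega|\le m-1$, and hence $r_\infty\le m$. Every $\mathtt s$ in $\omega$ is immediately followed by an $\mathtt h$, since otherwise it could be deleted. Thus $|\omega|_{\mathtt s}\le(m-1)/2$, and (6) gives the claim.

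*Type III.* Since $H_s^{k+1}=(\lambda I-A)^{-1}HH_s^k\ne0$, we have $\mathcal R\mathtt h^k\ne0$ for every $k$. By Lemma 3, some word $\pi\mathtt h^k$ with $|\pi|_{\mathtt s}=\bar q$ is live. Hence $r_{\bar q}=\infty$.

*Type II.* A nilpotent matrix of rank at most $m$ has zero $(m+1)$th power. Thus $H_s^{m+1}=0$, and every $r_q$ is finite. Also $r_\infty=\infty$, so $r_q\ge q+1$ by (3).

For $j\ge1$, let $\beta_j$ be the largest number of hops in a word $\eta$ with $j-1$ switches and $\mathcal R\eta\ne0$. If $\mathcal R\eta_1\mathtt s\eta_2\neq0$, then $\mathcal R\eta_1\ne0$ and $\mathcal R\eta_2\ne0$. Therefore $\beta_{i+j}\le\beta_i+\beta_j$. By Fekete's lemma, $\beta_j/j$ has a limit $\gamma$, and $\beta_j\ge\gamma j$. Lemma 3 and (6) give

$$\beta_{q+1-\bar q}\le r_q-1\le\beta_{q+1}\qquad(q\ge\bar q).$$

It follows that $r_q/q\to\gamma$ and $\gamma\ge1$. The lower bound in (7) follows for $q\ge\bar q$, and is trivial for smaller $q$.

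Let $\theta>\gamma$. Since $r_q-\theta q\to-\infty$, the function $\operatorname{val}_\theta$ attains its maximum on live words. By Lemma 4, this maximum is at most $m-1$. Letting $\theta$ decrease to $\gamma$, we get

$$\operatorname{val}_\gamma(\omega)\le m-1\quad\text{for every live }\omega.\tag{8}$$

This is the upper bound in (7).

It remains to identify $\gamma$. Let $\delta$ be the minimum of $|a-\gamma b|$ over integers $a,b\ge0$ with $1\le a+b\le m$. Take a live word with $r_q-1$ hops and exactly $q$ switches. Its length is at least $q$, so Lemma 4 with $\theta=\gamma$ can be applied $\lfloor q/m\rfloor$ times in succession. By (8),

$$r_q-1-\gamma q+\delta\lfloor q/m\rfloor\le m-1.$$

Dividing by $q$ and letting $q\to\infty$ gives $\delta=0$. Thus $a=\gamma b$ for one of these pairs. Necessarily $b\ge1$, and $\gamma\ge1$ gives $a\ge b$. □

**Corollary 2.** Under the hypotheses of Theorem 2, let $d=d(\mathcal F,\mathcal F')$ be finite.

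(a) In Type I, no schedule distinguishes the two failures if $d\ge m$.

(b) In Type II, the least number of switches satisfies
$$(d+1-m)/\gamma\le\kappa(d)\le\lceil d/\gamma\rceil+\lfloor m/2\rfloor-1.$$
On any graph, a distinguishing schedule has at least $\lfloor d/m\rfloor$ links with nonconstant weight.

(c) In Type III, $\kappa(d)\le\lfloor m/2\rfloor$.

*Proof:* Only the count of links in (b) is not immediate from the preceding results. Define the level of a node as its distance to $\mathcal S$ after $\mathcal F\cap\mathcal F'$ is removed. Suppose that fewer than $\lfloor d/m\rfloor$ links vary. Then for some $i$ with $im+m\le d$, no varying link ends at any of the levels $im,\dots,im+m-1$.

After its first link, a walk in Lemma 1 is at level at least $d$, and each further link lowers the level by at most one. The $m$ links leading up to its first subsequent arrival at level $im$ therefore end at those levels, and have constant weights. One exponent in Lemma 2 is then at least $m+1$. Since $H_s^{m+1}=0$, every term vanishes. □

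Thus there is a gap. Either $\lfloor m/2\rfloor$ switches reveal everything that any schedule can reveal, or the required number grows linearly with the distance.

**Remark 2.** The difference between a pencil with constant spectrum and a triangularizable pair goes back to Motzkin and Taussky [10]. The argument for $r_\infty<\infty$ is the classical one behind McCoy's theorem [11] and the theory of finite Volterra series [12]. The slope $\gamma$ is analogous to the logarithm of a non-Archimedean joint spectral radius, for which Breuillard [13] proves a finiteness property and a Bochi-type inequality. Those results are not used here. The restriction $a+b\le m$ comes from counting hops and switches in the same $m$-dimensional space.

### B. Sharpness

We build subsystems from triple integrators. Let $\mathcal D$ be a finite digraph, unrelated to $\mathcal G$, with a nonempty set of roots. Each of its arcs is either *plain* or *marked*. Let $P_{ij}$ and $M_{ij}$ count the plain and marked arcs from $i$ to $j$, and let $E$ consist of the rows of the identity matrix indexed by the roots. Put

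$$A=\begin{bmatrix}0&I&0\\0&0&I\\0&0&0\end{bmatrix},\quad H=\begin{bmatrix}0&0&0\\M&0&0\\P&-M&0\end{bmatrix},\quad C=[E,\ 0,\ 0].\tag{9}$$

The *cost* of a walk of length $k\geq1$ in $\mathcal D$ is the number of marked arcs among its first $k-1$ arcs.

**Lemma 5.** For the triple (9) and $k\ge1$, we have $r_q\ge k$ if and only if some walk of length $k$ from a root has cost at most $q$.

*Proof:* Let $\Theta(\lambda)=[P+\lambda M,\,-M,\,0]$. The first two block rows of $H_s(\lambda)$ are $\lambda^{-3}\Theta(\lambda)$ and $\lambda^{-2}\Theta(\lambda)$. Hence $\Theta(\lambda)H_s(\mu)=\mu^{-3}(P+(\lambda-\mu)M)\Theta(\mu)$, and

$$CH_s(\mu_1)\cdots H_s(\mu_k)=\frac{E\,\big[\prod_{i=1}^{k-1}(P+(\mu_i-\mu_{i+1})M)\big]\,\Theta(\mu_k)}{(\mu_1\cdots\mu_k)^3}.$$

If the sequence $\mu_1,\dots,\mu_k$ changes value at most $q$ times, a nonzero entry requires a walk of cost at most $q$. Conversely, given such a walk, choose $\mu_1\ge\dots\ge\mu_k>0$ with $\mu_i>\mu_{i+1}$ exactly when its $i$th arc is marked. The first block of the right side is then a product of nonnegative matrices, and the walk gives it a positive entry. □

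**Proposition 2.** Let $m\ge2$. Among triples with $\operatorname{rank}H\le m$, every slope $a/b$ with integers $1\le b\le a$ and $a+b\le m$ occurs. There is also such a triple for which $r_q=\infty$ exactly when $q\ge\lfloor m/2\rfloor$.

*Proof:* By counting nonzero columns in (9), the rank of $H$ is at most the number of vertices entered by an arc plus the number entered by a marked arc.

Let $\mathcal D$ be a cycle with $a$ arcs, of which $b$ are marked. Then $\operatorname{rank}H\le a+b$, and $r_q/q\to a/b$ by Lemma 5.

Next let $\mathcal D$ be a path of $\lfloor m/2\rfloor$ marked arcs from the root, with a plain loop at its last vertex. Then $\operatorname{rank}H\le m$. Lemma 5 gives $r_q=q+1$ for $q<\lfloor m/2\rfloor$, and $r_q=\infty$ afterwards. □

For example, the slopes that occur with rank at most five are exactly $1,\ 3/2,\ 2,\ 3$ and $4$.

### C. Characterization of the Index Sequences

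When the size of the subsystem is unrestricted, the possible sequences can be described completely.

**Theorem 3.** A sequence $(\rho_q)_{q\ge0}$ in $\{0,1,2,\dots\}\cup\{\infty\}$ is the sequence of switched transfer indices of some real triple $(A,H,C)$ if and only if the following hold.

(a) It is nondecreasing.

(b) $\rho_q\ge\min\{q+1,\sup_j\rho_j\}$ for every $q$.

(c) There are integers $a\ge0$ and $b\ge1$ with $\rho_{q+b}=\rho_q+a$ for all large $q$, where $\infty+a=\infty$.

*Proof:* *Necessity.* Conditions (a) and (b) were noted in Section III. We may assume that the triple is reduced, and (c) is then clear in Types I and III. For Type II we apply the Skolem–Mahler–Lech theorem to a sequence of degrees, as Garoufalidis [14] did in another setting.

Let $\gamma=a_0/b_0$ be the slope. Fix a compact interval $\mathcal I$ of positive length that contains no eigenvalue of $A$. Define

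$$\Psi_z(Z)=\sum_{k=0}^mz^k\int_{\mathcal I}H_s^k(\lambda)^\intercal ZH_s^k(\lambda)\,d\lambda,\qquad F_q(z)=\operatorname{tr}\Psi_z^{q+1}(C^\intercal C).$$

The coefficient of $z^k$ in $F_q$ is the sum of the integrated squared Frobenius norms of the products in (2) with total exponent $k$. Hence $\deg F_q=r_q$. Since $\Psi_z$ is a linear map that depends polynomially on $z$, the series $\sum_qF_q(z)u^q$ is rational in $(u,z)$. Put

$$G(u,\varepsilon)=\sum_{q\ge0}\varepsilon^{a_0q+b_0m}F_q(\varepsilon^{-b_0})u^q=\sum_{i\ge0}G_i(u)\varepsilon^i.$$

The lowest power of $\varepsilon$ in the coefficient of $u^q$ is $o_q=a_0q+b_0m-b_0r_q$. By (7), the sequence $o_q$ is nonnegative and bounded. In particular, $G$ is a formal power series.

We have $QG=R$ for polynomials $Q\ne0$ and $R$ in $(u,\varepsilon)$. If $\varepsilon$ divides $Q$, it divides $R$, so we may assume that $Q(u,0)\not\equiv0$. Comparing coefficients of $\varepsilon^i$ gives

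$$Q_0G_i=R_i-\sum_{l=1}^iQ_lG_{i-l}.$$

By induction, every $G_i$ is rational, so the zero pattern of its coefficients is eventually periodic. Now $o_q$ is the least $i$ for which $G_i$ has a nonzero coefficient at $u^q$, and only finitely many $i$ are involved. Thus $o_q$ is eventually periodic, which proves (c).

*Sufficiency.* The zero sequence is realized by $H=0$. For other sequences we use (9). By Lemma 5, a disjoint union of rooted digraphs realizes the pointwise maximum of their sequences.

Whenever $\rho_j\ge j+1$, let $\mathcal B_j$ be a path of $j$ marked arcs from the root, followed by a tail of $\rho_j-j$ plain arcs. If $\rho_j=\infty$, replace the tail by a plain loop. The indices of $\mathcal B_j$ are $q+1$ for $q<j$, and $\rho_j$ for $q\ge j$. By (a) and (b) they never exceed $\rho_q$, and equality holds at $q=j$.

Suppose first that $\rho$ attains its supremum, finite or infinite, and let $j^*$ be the first index where it does. Condition (b) gives $\rho_j\ge j+1$ for $j<j^*$. The same holds at $j^*$, because $\rho$ increases strictly there, or $j^*=0$ and $\rho_0\ge1$. The union of $\mathcal B_0,\dots,\mathcal B_{j^*}$ realizes $\rho$.

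Otherwise $\rho$ is finite and unbounded, and $\rho_q\ge q+1$ for all $q$. Let (c) hold for $q\ge q_0$. Then $a\ge b$. For $j\ge q_0$, form $\mathcal L_j$ from $\mathcal B_j$ by attaching a cycle at the start of the tail. The cycle consists of $b$ marked arcs followed by $a-b$ plain arcs.

Consider a walk from the root of $\mathcal L_j$ with length $k$ and cost $q$. We claim that $k\le\rho_q$. If $k\le j$, then $k=q+1\le\rho_q$. Otherwise, suppose that $i$ full turns of the cycle precede the last arc. There are three cases.

- The last arc lies on the tail. Then $q=j+ib$ and $k\le\rho_j+ia=\rho_q$, with equality when the whole tail is used.
- It is the $l$th arc of the cycle, with $l\le b$. Then $q=j+ib+l-1$ and $k=j+l+ia\le\rho_{j+l-1}+ia=\rho_q$.
- It is the $l$th arc of the cycle, with $l>b$. Then $q=j+(i+1)b$ and $k\le j+(i+1)a\le\rho_q$.

Thus the indices of $\mathcal L_j$ never exceed $\rho_q$, and equal it at every $q=j+ib$. The union of the $\mathcal B_j$ with $j<q_0$ and the $\mathcal L_j$ with $q_0\le j<q_0+b$ realizes $\rho$. □

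In particular, the sequence can stay level for a long time and then rise again. The fact that one more switch brings nothing is not a valid reason to stop.

## VI. Sensor Placement under Switching

By Corollary 1, the hitting set formulations of [1] remain valid for $q$ switches once $r_{\max}$ is replaced by $r_q$. The resulting trade-off between sensors and switches is explicit in the worst case.

**Proposition 3.** Let $\mathcal G$ be strongly connected, with $N\ge2$ and $r_q\ge1$. Consider the least number of sensors for which some $q$-switch schedule isolates all single-link failures. If $r_q<\infty$, this number is at most $\lceil N/r_q\rceil$, with equality for the directed ring. If $r_q=\infty$, one sensor at any node suffices.

*Proof:* For distinct links, $d(\{\ell\},\{\ell'\})\le d(\{\ell\},\emptyset)$. Every node has an incoming link. By Corollary 1, the requirement is therefore that every node be at distance less than $r_q$ from the sensors. This proves the assertion for $r_q=\infty$. On the ring, each sensor serves at most $r_q$ nodes, which gives the lower bound.

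The upper bound is the standard pruning argument for distance domination. Take a spanning tree directed towards a root. While its depth is at least $r_q$, place a sensor $r_q-1$ steps from a deepest node towards the root, and delete the subtree of that sensor. This deletes at least $r_q$ nodes, all of them served, and keeps the root. A final sensor at the root gives a total of at most $\lfloor(N-1)/r_q\rfloor+1=\lceil N/r_q\rceil$. □

On a large ring, Type I subsystems need at least $N/m$ sensors under any schedule. Type II subsystems need about $N/(\gamma q)$ sensors for large $q$. Type III subsystems need one sensor and at most $\lfloor m/2\rfloor$ switches.

## VII. Examples

### A. One Later Failure Exposes Failures at Any Distance

Let

$$A=\begin{bmatrix}0&1&0\\0&0&0\\0&-1&0\end{bmatrix},\quad H=\begin{bmatrix}0&0&1\\0&1&0\\0&0&0\end{bmatrix},\quad C=[1,0,0].$$

With $x_i=(y_i,v_i,p_i)$, the dynamics are

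$$\dot y_i=v_i+\sum_jw_{ij}p_j,\qquad\dot v_i=\sum_jw_{ij}v_j,\qquad\dot p_i=-v_i.$$

Each link carries a signal and its negative derivative. For constant weights these cancel, and $\ddot y_i=0$. The triple is reduced and $\chi=\lambda^2(\lambda-z)$, so it is of Type III. We have $CH_s(\lambda)=[0,\lambda^{-2},\lambda^{-1}]$ and

$$CH_s(\lambda)H_s^k(\mu)=\frac{\mu-\lambda}{\lambda^2\mu^{k+1}}[0,1,0]\qquad(k\ge1).$$

Thus $r_0=1$ and $r_1=\infty$. To isolate all single-link failures, a strongly connected network needs $N$ sensors with constant weights, and one sensor with one switch.

Consider the chain $N\to\cdots\to2\to1$ with $N\ge3$, unit weights and $\mathcal S=\{1\}$. With constant weights, $(2,1)$ is the only link whose failure is detectable. Let $v_N(0)=1$, let all other states start at zero, and remove $(2,1)$ at time $t_1$. If no link failed earlier, then $y_1=0$ up to $t_1$, and

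$$y_1(t)=\frac{t_1^{N-1}}{(N-1)!}(t-t_1)\qquad(t>t_1).$$

If any link failed at time zero, then $y_1\equiv0$.

### B. One Hop per Switch

Take (9) with one vertex and one marked loop, so that $n=3$, $P=0$ and $M=1$. The pair $(A,H)$ is the classical example of a nilpotent pencil that cannot be triangularized. Lemma 5 gives $r_q=q+1$. A failure at distance $d$ needs exactly $d$ switches, and weight variations of size $\varepsilon$ reveal it at order $\varepsilon^d$ at best. This subsystem has the same order, coupling rank and static index as the previous one.

### C. Subsystems for Which Switching Does Not Help

In Example 2 of [1], $n=3$, $A$ is upper triangular and $H$ is strictly upper triangular. Hence $r_\infty=r_0=2$, and the failures found undetectable there stay undetectable under every schedule.

More generally, $r_q>r_0$ requires a cancellation between channels. If $\operatorname{rank}H\le1$, Theorem 2 gives $r_q=r_0$. The same holds if $H$, $C$ and the off-diagonal entries of $A$ are nonnegative. Indeed, for large real $\lambda$, the matrix $H_s(\lambda)$ is then nonnegative with a zero pattern independent of $\lambda$.

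## VIII. Conclusions

For identical linear subsystems, exact outputs and a common initial state, we have determined which topology failures can be exposed by later changes of the network, and how many changes are needed. The answer depends on the graph only through a distance. It depends on the subsystem only through the sequence $r_q$, which is bounded, grows linearly with a slope from an explicit finite set, or becomes infinite within $\lfloor m/2\rfloor$ switches.

Two questions remain. Theorem 1 provides an exposing cascade, but gives no graph criterion for a prescribed one. Also, the revealing signal may be very small, as Section VII-A shows, and the design of schedules that maximize it against noise is not addressed here.

## References

[1] Y. Zhang, Y. Xia, J. Zhang, and J. Shang, "Generic detectability and isolability of topology failures in networked linear systems," arXiv:2005.04687, 2020.

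[2] M. A. Rahimian and V. M. Preciado, "Detection and isolation of failures in directed networks of LTI systems," arXiv:1408.3164, 2014.

[3] G. Battistelli and P. Tesi, "Detecting topology variations in dynamical networks," arXiv:1504.04122, 2015.

[4] G. Fattore and M. E. Valcher, "On the discernibility of topology changes in networked LTI systems," arXiv:2610.33304, 2026.

[5] S. L. Campbell and R. Nikoukhah, *Auxiliary Signal Design for Failure Detection*. Princeton University Press, 2004.

[6] A. Teixeira, I. Shames, H. Sandberg, and K. H. Johansson, "Revealing stealthy attacks in control systems," in *Proc. 50th Allerton Conference*, 2012.

[7] Y. Mao, E. Akyol, and Z. Zhang, "Strategic topology switching for security, Part II: Detection & switching topologies," arXiv:1711.11181, 2017.

[8] Y. Mao, H. Jafarnejadsani, P. Zhao, E. Akyol, and N. Hovakimyan, "Novel stealthy attack and defense strategies for networked control systems," arXiv:1908.09466, 2019.

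[9] C. Lech, "A note on recurring series," *Ark. Mat.*, vol. 2, pp. 417–421, 1953.

[10] T. S. Motzkin and O. Taussky, "Pairs of matrices with property L," *Trans. Amer. Math. Soc.*, vol. 73, pp. 108–114, 1952.

[11] N. H. McCoy, "On the characteristic roots of matric polynomials," *Bull. Amer. Math. Soc.*, vol. 42, pp. 592–600, 1936.

[12] R. W. Brockett, "Volterra series and geometric control theory," *Automatica*, vol. 12, pp. 167–176, 1976.

[13] E. Breuillard, "On the joint spectral radius," arXiv:2103.09089, 2021.

[14] S. Garoufalidis, "The degree of a q-holonomic sequence is a quadratic quasi-polynomial," *Electron. J. Combin.*, vol. 18, no. 2, 2011.
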